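# Understanding Feature Learning at the Edge of Stability: Slow Warm-up in Wide Networks of Analytic Homogeneous Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large learning rates have been observed to move the training target onto the leading eigenvectors of the Neural Tangent Kernel (NTK). We prove that in a class of nonlinear networks this shift occurs and comes with feature learning. We study two-layer networks of analytic 2-homogeneous neurons, started in the lazy regime and trained by full-batch gradient descent with no weight decay or injected noise. For nondegenerate data and almost every quadratic loss, a sufficiently slow warm-up of a sufficiently wide network reaches every step size below the stability limit of the *globally* flattest interpolant, and converges there.

For Gaussian inputs, nearly noiseless labels and suitable activations with nonzero mean, it follows that warm-up learns targets of bounded variation norm from $n=\tilde O(d)$ samples. Most of the target then lies on the top $O(d)$ NTK eigenvectors. For arbitrarily large $\ell$, some of these targets require $\Omega(d^\ell)$ samples under every schedule that keeps a fixed margin below the edge of stability. We give no bound on the required width or number of steps.

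## 1 Introduction

A wide network with a large initialization, trained by Gradient Descent (GD) with a small step size, is a kernel method: its NTK barely moves [JGH18, COB19]. With a large step size $\eta$, the top curvature of the loss, or *sharpness*, is instead held near $2/\eta$. This regime is the Edge of Stability (EoS) [CKL+21].

Jiang, Cohen and Li [JCL25] found that EoS also acts on the NTK eigenvectors. They measured the following quantities.

**Definition 1 (Alignment).** Let $K$ be the NTK, with orthonormal eigenvectors $u_1,u_2,\dots$ in order of decreasing eigenvalue, and let $y$ be the target. The *kernel target alignment* and the *cumulative alignment* are

$$\mathrm{KTA}=\frac{y^\top Ky}{|y|^2\,\|K\|_F},\qquad A_k=\sum_{i\le k}\frac{(u_i\cdot y)^2}{|y|^2}.$$

In their experiments both grow with the learning rate, and they named the movement toward leading eigenvectors the *alignment shift*. Their theory treats a rank-one linear network under assumptions on its trajectory. They left open a theory for nonlinear networks and the connection to feature learning.

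A linear network learns a linear function at every step size, so it cannot settle the question behind these observations:

> *Can the oscillations at EoS, on their own, take a network out of the kernel regime and make it learn what its kernel cannot?*

The obstacle is global. The oscillations are known to reduce the sharpness locally. To answer the question, one must show that they keep doing so, from an arbitrarily sharp lazy solution all the way down to the flattest interpolants.

### 1.1 Overview of Our Main Contributions

All results concern two-layer networks of analytic 2-homogeneous neurons, with large initialization, large width and slow warm-up.

1. **Warm-up approaches the globally smallest sharpness** (Theorem 1). Let $\lambda^*$ be the least sharpness of any interpolating network. For nondegenerate data, almost every quadratic loss and every $\eta<2/\lambda^*$, warm-up to $\eta$ converges to an interpolant with sharpness about $2/\eta$. We make no assumption on the trajectory, and any number of eigenvalues may sit at the edge.

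2. **EoS learns features** (Theorem 2). Take Gaussian inputs, an activation with nonzero mean, a target of bounded variation norm, and an arbitrarily small random perturbation of the mean squared error (MSE). The test error after warm-up is $O(\eta^{-2}\sqrt{d\log n/n})$. On randomly rotated targets with no component of degree below $\ell$, schedules that keep a fixed margin below the edge need $\Omega(d^\ell)$ samples.

3. **The alignment shift holds in these nonlinear networks** (Theorem 2). On those targets, with $d\log n\ll n\lesssim d^\ell$ and constant $\eta$, the KTA rises from $O(n^{-1/2})$ to $\Omega(d^{-1/2})$. The number of eigenvectors needed to capture half of the target falls from $\Omega(n)$ to $O(d)$.

## 2 Related Work

**Dynamics at EoS.** Unstable oscillations reduce the sharpness [LBD+20, DNL23], and warm-up exploits this [GGG+22, KB24]. Central flows model the averaged trajectory [CDT+25]. They have been derived formally in [Ber26], and rigorously for a structured class of losses in [Tri26]. Gradient flow of the sharpness along a manifold of minima appears in [ALP22] for modified forms of GD, and in [CAH26] for a Polyak-type step size. Our limiting flow is a nonsmooth version of it. Convergence of large-step GD near flat minima is proved in [MV26]. These analyses describe the local motion, while Theorem 1 identifies how far it goes.

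**Alignment between the NTK and the target.** Alignment under gradient flow is studied in [SB21, ABP22]. The effect of EoS was identified in [JCL25], and [SKPB26] applies their rank-one analysis to weight decay.

**Large step sizes and feature learning.** It is known that stability can bound a norm of the network, and hence its generalization error [MMS21, NRSS22, WS23, LCPW26]. The role of a nonzero mean appears in [NRSS22]. These results describe stable solutions once they are reached. Our generalization bound uses the same idea, and the new part is that GD reaches such a solution. Other benefits of large steps are proved for threshold units in a simplified model [ABC+23], and for one large first-layer step followed by refitting the output layer [BES+22, DLS22].

**Tools.** The escape argument in Lemma 4 is due to Chizat and Bach [CB18]. Their theorem and its extension [PPP26] assume that the flow converges. We avoid that assumption through generic uniqueness of Lagrange multipliers, an idea from [SR79]. Lemma 1 is a form of lazy training [COB19]. Avoidance of unstable fixed points follows [LSJR16], and our kernel lower bound is a dimension argument as in [KMS20].

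## 3 Theoretical Analysis on Two-layer Nonlinear Networks

### 3.1 Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm or the total variation of a measure, $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ for the Frobenius product. The unit sphere of $\mathbb R^d$, $d\ge2$, is $\mathbb S$.

**Model setup.** The network has even width $m$, parameters $\theta=(w_1,\dots,w_m)$ with $w_j\in\mathbb R^d$, and fixed signs $s_j=(-1)^j$:

$$F(\theta,x)=\sum_{j=1}^m s_j\varphi(w_j,x).$$

For inputs $x_1,\dots,x_n$, put $\mathbf a(w)=n^{-1/2}(\varphi(w,x_i))_{i\le n}$ and $K_w=D\mathbf a(w)D\mathbf a(w)^\top$. The output vector, its Jacobian and the NTK are

$$f(\theta)=\sum_js_j\mathbf a(w_j),\qquad J=Df,\qquad K(\theta)=JJ^\top=\sum_jK_{w_j}.$$

**Assumption 1 (Neurons and data).** The neuron is real-analytic in $w\ne0$, and $\varphi(cw,x)=c^2\varphi(w,x)$ for $c\ge0$. The vectors $\mathbf a(w)$ span $\mathbb R^n$, and $K_w\ne0$ for $w\neq0$.

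**Loss and sharpness.** For $B\succ0$ and $y\in\mathbb R^n$, let

$$r=B^{-1/2}(f(\theta)-y),\qquad L=\tfrac12|r|^2,\qquad \lambda(\theta)=\lambda_{\max}(B^{-1}K(\theta)).$$

The case $B=I$ is the MSE. At an interpolant, $\lambda$ is the top Hessian eigenvalue. Let $\lambda^*$ be the infimum of $\lambda$ over interpolating networks of all widths.

**Assumption 2 (Generic loss).** One of the following holds.

- (i) The pair $(B,y)$ avoids a certain Lebesgue-null subset of $\{B\succ0\}\times\mathbb R^n$.
- (ii) $B$ is diagonal, $(B,y)$ avoids a certain null subset of the diagonal pairs, and the top eigenvalue of $B^{-1}K(\theta)$ is simple for every nonzero network of every width.

The null sets depend only on $\mathbf a$ and are constructed in Appendix A.1. There we also show that $K\succ0$ at every interpolant. Hence $M=\{\theta:f(\theta)=y,\text{ all }w_j\ne0\}$ is a manifold.

**Training.** We initialize $w_j=\sqrt{R/(md)}\,\xi_j$, where $\xi_1,\xi_2,\dots$ are independent standard Gaussian vectors. Large $R$ is the lazy regime. The update is $\theta_{t+1}=\theta_t-\eta_t\nabla L(\theta_t)$.

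**Definition 2 ($\delta$-warm-up to $\eta$).** Start with $\eta_0=R^{-2}$. Call $\theta_{t+1}$ *settled* if $L(\theta_{t+1})\le\delta^2$ and $\eta_t\lambda(\theta_{t+1})\le2+\delta$. In that case set $\eta_{t+1}=\min\{\eta,(1+\delta)\eta_t\}$. Otherwise set $\eta_{t+1}=\eta_t$.

### 3.2 Two Phases of the Training Dynamics

**Phase I: below the edge.** The network fits the data while its neurons hardly move.

**Lemma 1.** Under Assumption 1, fix $\varepsilon\in(0,1]$. There is $C$, independent of $R$ and $m$, such that for $R\ge2C$ the following holds almost surely for all large $m$. If a schedule satisfies $\eta_s\lambda(\theta_s)\le2-\varepsilon$ for all $s<t$, then

$$|r_{s+1}|\le(1-R\eta_s/C)\,|r_s|\qquad(s<t).$$

Moreover $w_j(t)=U_t^{s_j}(w_j(0))$ for positively 1-homogeneous maps $U_t^\pm$ with $\operatorname{Lip}(U_t^\pm-\mathrm{id})\le C/R$.

**Phase II: at the edge.** Each increase of the step size may now make the current minimum unstable. The next lemma confines the resulting oscillation. A stability margin $\gamma$ at a point controls GD on a ball of radius of order $\sqrt\gamma$. Such a ball is large enough to contain unstable minima.

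**Lemma 2.** Under Assumptions 1 and 2, let $M_0\subset M$ be compact and $0<\eta_0\le\eta$. There are $c,C>0$ with the following property. Suppose $q\in M_0$, $\eta'\in[\eta_0,\eta]$, $\gamma\in(0,1]$, and

$$\eta'\lambda(q)\le2-\gamma,\qquad|\theta-q|\le c\sqrt\gamma .$$

Then GD from $\theta$ with constant step size $\eta'$ stays within $C|\theta-q|$ of $q$ and converges to a point of $M$.

To describe the accumulated effect of the oscillations, we view a network as the measure $\mu=\sum_j|w_j|^2\delta_{(s_j,w_j/|w_j|)}$ on $\Omega=\{\pm1\}\times\mathbb S$. For any finite nonnegative measure on $\Omega$, put

$$f(\mu)=\int s\,\mathbf a\,d\mu,\qquad K(\mu)=\int K_w\,d\mu,\qquad\lambda(\mu)=\max_{\Sigma\succeq0,\ \langle\Sigma,B\rangle=1}\langle\Sigma,K(\mu)\rangle .$$

Call a maximizing $\Sigma$ *active* at $\mu$. When $f(\mu)=y$, define the *potential*

$$\Phi(s,w)=\langle\Sigma,K_w\rangle+s\,\alpha\cdot\mathbf a(w),\qquad\alpha=-K(\mu)^{-1}\!\int s\,D\mathbf a(w)\,\nabla_w\langle\Sigma,K_w\rangle\,d\mu.\tag{1}$$

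For a finite network, $(\nabla\Phi(s_j,w_j))_j$ is the projection of $\nabla_\theta\langle\Sigma,K(\theta)\rangle$ onto the tangent space of $M$.

Moving neurons by 1-homogeneous maps $U^\pm$ sends $\mu$ to the measure $\mu'$ with $\int g\,d\mu'=\int g(s,U^s(w))\,d\mu$ for all continuous 2-homogeneous $g$.

**Definition 3.** A *sharpness flow* is a curve $\mu_\tau$ of interpolating measures whose neurons move by $\dot w=-\nabla\Phi_\tau(s,w)$. Here $(\Sigma_\tau,\alpha_\tau)$ is measurable and locally bounded, and for almost every $\tau$, $\Sigma_\tau$ is active at $\mu_\tau$ and (1) holds.

**Lemma 3.** Under Assumptions 1 and 2, fix $m\ge2n$ and $\eta>\eta_0$. There are null sets $N_\delta$ of initializations with the following property. Suppose that:

- GD from $\theta_0$ with constant step size $\eta_0$ converges to $\bar\theta\in M$, with $\eta_0\lambda(\theta_t)\le1$ and $|\theta_t-\bar\theta|=O(|r_t|)$;
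- $\lambda(\bar\theta)>2/\eta$, and for some $T$ every sharpness flow on $[0,T]$ from $\bar\theta$ ends with $\lambda<2/\eta$.

Then for each $\varepsilon>0$ and all small $\delta$ with $\theta_0\notin N_\delta$, the $\delta$-warm-up reaches $\eta$ in finitely many steps. It converges to a point of $M$ with sharpness in $[2/\eta-\varepsilon,2/\eta]$.

It remains to show that sharpness flows do not get stuck.

**Lemma 4.** Under Assumptions 1 and 2, every sharpness flow on $[0,\infty)$ that starts from a measure of full support satisfies $\lambda(\mu_\tau)\to\lambda^*$.

### 3.3 Global Convergence of the Warm-up

**Theorem 1.** Under Assumptions 1 and 2, let $0<\eta<2/\lambda^*$. For all sufficiently large $R$ and every $\varepsilon>0$,

$$\lim_{m\to\infty}\ \liminf_{\delta\to0}\ \Pr\left[\begin{array}{c}\text{the $\delta$-warm-up reaches $\eta$ in finitely many steps, and}\\ \theta_t\to\theta_\infty\text{ with }L(\theta_\infty)=0,\ \ 2/\eta-\varepsilon\le\lambda(\theta_\infty)\le2/\eta\end{array}\right]=1 .$$

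The threshold is optimal: for $\eta>2/\lambda^*$, no interpolant of any width is linearly stable. Note that $\lambda^*$ does not depend on $R$, whereas the solution found in Phase I has sharpness of order $R$.

## 4 Alignment Shift and Feature Learning

**Data distribution.** The inputs are independent $\mathcal N(0,I_d)$ vectors. Put $\rho(x)=|x|/\sqrt d$ and $\bar x=x/\rho(x)$, and take

$$\varphi(w,x)=|w|^2\rho(x)\,\sigma\!\left(\frac{w\cdot\bar x}{|w|}\right).$$

For $\sigma=\mathrm{ReLU}$ this would be $|w|\,\mathrm{ReLU}(w\cdot x)$, the usual neuron with its output weight tied to $|w|$.

**Assumption 3.** The activation $\sigma$ is real-analytic and not a polynomial, $\sigma'$ and $\sigma''$ are bounded, and $\mathbb E\sigma(g)\ne0$ for $g\sim\mathcal N(0,1)$. The target is $f^*=\int_{\mathbb S}\varphi(w,\cdot)\,d\nu(w)$ for a signed measure with $|\nu|\le1$, and $\|f^*\|_{L^2}^2\ge v_0>0$.

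Examples of activations are softplus, sigmoid, GELU and the smoothed ReLU $\frac12(t+\sqrt{t^2+b^2})$ for any $b>0$.

**Loss.** Let $y^\circ=n^{-1/2}(f^*(x_i))_{i\le n}$. The loss is perturbed once, before training, in one of two ways.

- (i) $(B,y)$ is uniform in the ball of radius $\zeta$ around $(I,y^\circ)$.
- (ii) $B=I$, and $y$ is uniform in the ball of radius $\zeta$ around $y^\circ$. This is plain MSE with small label noise. In this case we also require

$$(\mathbb E\sigma(g))^2>\max\left\{\operatorname{Var}\sigma(g),\ \tfrac14\mathbb E\sigma'(g)^2\right\}.\tag{2}$$

Softplus and sigmoid satisfy (2); see Appendix B.4.

**Theorem 2.** Under Assumption 3, with either loss, there are $c,C>0$ depending only on $\sigma$ and $v_0$ such that the following holds when $d\ge C$ and $n\ge Cd\log n$. In each part, $\zeta$ is sufficiently small, then $R$ is sufficiently large, then $m$ is sufficiently large, and then $\delta$ is sufficiently small. These choices may depend on all the other parameters.

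**(A) Warm-up through the edge.** Let $0<\eta\le c$. With probability at least $0.9$, the $\delta$-warm-up to $\eta$ converges to an interpolant $\theta_\infty$ at which, for all $k$,

$$\|F(\theta_\infty,\cdot)-f^*\|_{L^2}^2\le\frac C{\eta^2}\sqrt{\frac{d\log n}n},\qquad\mathrm{KTA}\ge\frac{c\,\eta^2}{\sqrt d},\qquad A_k\ge1-\frac{Cd}{\eta^2k}.$$

**(B) Any schedule below the edge.** Suppose that $f^*/\rho$, as a function of $\bar x$, has no spherical harmonics of degree below $\ell$. Suppose also that the target is rotated by an independent Haar-random orthogonal matrix. Let $N$ be the dimension of the space of degree-$\ell$ harmonics, and assume $n\le N$. Fix $k\le n$ and $\varepsilon\in(0,1]$. With probability at least $0.9$, every schedule with $\eta_t\lambda(\theta_t)\le2-\varepsilon$ for all $t$ satisfies, at all times,

$$\|F(\theta_t,\cdot)-f^*\|_{L^2}^2\ge\Big(1-\frac{Cn}N\Big)\|f^*\|_{L^2}^2,\qquad\mathrm{KTA}\le\frac C{\sqrt n},\qquad A_k\le C\sqrt{\frac kn}.$$

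For fixed $\ell$ we have $N\asymp d^\ell$. Appendix B.4 gives, for each admissible $\sigma$ and arbitrarily large $\ell$, a target made of $2\ell$ neurons to which both parts apply. The network, initialization and data are the same in the two parts. Only the step sizes differ.

**Mechanism.** Because the activation has nonzero mean, every neuron contributes curvature along the constant vector. The sharpness is therefore comparable to $|\theta|^2$, and the edge acts as the norm constraint $|\theta|^2\lesssim1/\eta$. At an interpolant, Euler's identity gives $J\theta=2y$. A short vector $\theta$ can satisfy this only if $y$ lies mostly on the large singular directions of $J$. Thus one constraint produces both the alignment shift and the generalization.

## 5 Conclusion and Future Work

In wide two-layer networks of analytic homogeneous neurons with a generic loss, slow warm-up brings the sharpness arbitrarily close to its global minimum over interpolants. In the Gaussian setting this shifts the target onto the leading NTK eigenvectors and gives nearly linear sample complexity.

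Several questions remain:

1. Our compactness arguments do not bound the width or the training time, and both may be very large.
2. Exact ReLU, non-homogeneous neurons, deeper networks and substantial label noise are not covered.
3. Our alignment bounds improve with $\eta$, but we do not prove that the alignment itself is monotone in $\eta$.

## A Detailed Proofs for the Two Phases

We use three elementary facts.

- Euler's identity $D\mathbf a(w)w=2\mathbf a(w)$ gives $K_w\succeq4\mathbf a(w)\mathbf a(w)^\top$ for $w\in\mathbb S$.
- By Carathéodory's theorem, every $\mu$ has the same $(f,K)$ as some measure supported on finitely many points of $\operatorname{supp}\mu$. In particular, $\lambda^*$ is also the infimum over interpolating measures.
- Since $\operatorname{tr}K_w>0$ on the compact sphere, $\lambda(\mu)\ge c|\mu|$. Hence $\mathcal C_\Lambda=\{\mu:f(\mu)=y,\ \lambda(\mu)\le\Lambda\}$ is weakly compact.

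Replacing $(\mathbf a,y)$ by $(B^{-1/2}\mathbf a,B^{-1/2}y)$ makes $B=I$ and leaves $L$, $\lambda$ and the sharpness flows unchanged. We do so in Sections A.2–A.6.

### A.1 Generic Losses

Call $(\Sigma,\alpha)$ a *multiplier at level $\bar\lambda$* if there is an interpolating $\mu$ such that $\lambda(\mu)=\bar\lambda$, $\Sigma$ is active at $\mu$, and the potential with coefficients $(\Sigma,\alpha)$ has zero gradient on $\operatorname{supp}\mu$.

**Lemma 5.** For almost every $(B,y)$, every interpolating measure has $K(\mu)\succ0$, and each level has at most one multiplier. For almost every $(B,y)$ with $B$ diagonal, the first conclusion holds, and all multipliers at a given level have the same $\alpha$ and the same diagonal of $\Sigma$.

*Proof.* Discard $y=0$. For each finite pattern of signs, discard the critical values of $f$ on the set of networks with nonzero neurons. These form a null set by Sard's theorem. The Carathéodory reduction now gives $K(\mu)\succ0$.

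By the same reduction, each multiplier yields, for some finite sign pattern, a solution with nonzero neurons and symmetric $\Sigma$ of

$$f(\theta)=y,\qquad\langle\Sigma,B\rangle=1,\qquad(K(\theta)-\bar\lambda B)\Sigma=0,\qquad\nabla_\theta\big[\langle\Sigma,K\rangle+\alpha\cdot f\big]=0 .$$

These equations are analytic in $(\theta,\Sigma,\alpha,\bar\lambda,z)$, where $z=(B,y)$. The zero set of finitely many real-analytic functions is a countable union of analytic submanifolds [BM88].

Differentiate the third equation along a curve in one of these submanifolds. Multiply on the left by the orthogonal projection onto the range of $\Sigma$, which annihilates $K-\bar\lambda B$, and take the trace. This gives $\langle\Sigma,dK-B\,d\bar\lambda-\bar\lambda\,dB\rangle=0$. The first and fourth equations give $\langle\Sigma,dK\rangle=-\alpha\cdot dy$. Therefore

$$d\bar\lambda=-\bar\lambda\langle\Sigma,dB\rangle-\alpha\cdot dy.\tag{3}$$

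Discard the critical values of the projection of each submanifold to $z$. The remaining solutions are covered by countably many charts with coordinates $(z,z')$ in a product of balls. By (3), on the $i$-th chart $\bar\lambda$ is a function $\bar\lambda_i(z)$ of $z$ alone, and $\nabla\bar\lambda_i=-(\bar\lambda\Sigma,\alpha)$.

The set where $\bar\lambda_i=\bar\lambda_j$ but $\nabla\bar\lambda_i\ne\nabla\bar\lambda_j$ is a hypersurface. Discard these sets too, over all pairs of charts and sign patterns. For the remaining $z$, the level determines $(\bar\lambda\Sigma,\alpha)$, and $\bar\lambda>0$.

If $B$ ranges over diagonal matrices only, the same argument determines $\alpha$ and the diagonal of $\Sigma$. ∎

The discarded sets are the null sets of Assumption 2. In case (ii), every active $\Sigma$ has rank one, so each level has finitely many multipliers.

### A.2 Analysis of Phase I and Proof of Lemma 1

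Let $\beta=\max_{|u|=|w|=1}\|\nabla^2(u\cdot\mathbf a)(w)\|$. By homogeneity, $\nabla(u\cdot\mathbf a)$ is $\beta|u|$-Lipschitz on $\mathbb R^d$. Thus $J$ is $\beta$-Lipschitz and $\|J(\theta)\|\le\beta|\theta|$.

Let $\mu_{\rm u}$ be the uniform probability measure on $\Omega$. Assumption 1 gives $\kappa:=\lambda_{\min}(K(\mu_{\rm u}))>0$. Almost surely the initial measure tends to $R\mu_{\rm u}$, and $f(\mu_{\rm u})=0$. So for large $m$,

$$|\theta_0|^2\le2R,\qquad|r_0|\le|y|+1,\qquad K(\theta_0)\succeq\tfrac34\kappa RI .$$

We prove the contraction by induction, with constant $C_1=8/(\varepsilon\kappa)$. If it holds before time $s$, telescoping gives $\sum_{i<s}\eta_i|r_i|\le C_1|r_0|/R$.

Step $i$ applies the map $w\mapsto w\mp\eta_i\nabla(r_i\cdot\mathbf a)(w)$ to the neurons of sign $\pm$. The compositions $U_s^\pm$ therefore satisfy

$$\operatorname{Lip}(U_s^\pm-\mathrm{id})\le e^{\beta C_1|r_0|/R}-1=O(1/R).$$

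It follows that $|\theta_s-\theta_0|=O(R^{-1/2})$ and $\|K(\theta_s)-K(\theta_0)\|=O(1)$. In particular $K(\theta_s)\succeq\frac12\kappa RI$ for large $R$.

If $\eta_s\lambda(\theta_s)\le2-\varepsilon$, then $\|I-\eta_sK\|\le1-\frac\varepsilon2\eta_s\lambda_{\min}(K)$ at $\theta_s$. Taylor's theorem gives

$$|r_{s+1}|\le\|I-\eta_sK\|\,|r_s|+\tfrac\beta2\eta_s^2\,r_s^\top Kr_s\le\big(1-\tfrac14\varepsilon\kappa R\eta_s+\beta|r_0|\eta_s\big)|r_s| .$$

For large $R$ this closes the induction. Enlarging $C_1$ gives the constant $C$. ∎

### A.3 Analysis of One Oscillation and Proof of Lemma 2

For $p\in M$, let $H(p)=\nabla^2L(p)=J^\top J$, and let $\Pi_p$ be the projection onto the tangent space. The normal space is the range of $H(p)$.

Near $M_0$, write $\theta=p+h$, where $p$ is the nearest point of $M$ and $h$ is normal at $p$. All estimates below are uniform near $M_0$ and over $\eta'\in[\eta_0,\eta]$.

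**One step.** The next iterate is

$$\theta^+=p+(I-\eta'H(p))h-\tfrac{\eta'}2\nabla^3L(p)[h,h]+O(|h|^3).$$

The point $p+(I-\eta'H(p))h$ projects to $p$, and the derivative of the nearest-point map there is $\Pi_p+O(|h|)$. Hence

$$p^+=p-\tfrac{\eta'}2\Pi_p\nabla^3L(p)[h,h]+O(|h|^3),\qquad h^+=(I-\eta'H(p))h+O(|h|^2).\tag{4}$$

Put $W(\theta)=h^\top H(p)^\dagger h$. This function is smooth because $H$ has constant rank on $M$, and it is comparable to $|h|^2$. By (4),

$$W(\theta^+)-W(\theta)=\eta'\,h^\top(\eta'H(p)-2I)h+Q_p(h)+O(|h|^4),\tag{5}$$

where $Q_p$ is a cubic form that depends smoothly on $p$. We extend $Q_p$ to the whole parameter space by first projecting onto the normal space.

Let $\Delta=|\theta-q|$, so that $|h|\le\Delta$ and $|p-q|\le2\Delta$. Since $\Pi_p(q-p)=q-p+O(\Delta^2)$, (4) gives

$$|p^+-q|^2-|p-q|^2=\eta'\,h^\top\big(H(q)-H(p)\big)h+O(\Delta^2|h|^2).\tag{6}$$

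**Removing the cubic term.** Let $E=I-\eta'H(q)$. Its eigenvalues $\chi_i$ on the normal space at $q$ lie in $[-1,1-\kappa']$ for a uniform $\kappa'\in(0,1)$. A positive product of three of them has at least one positive factor, so $\chi_i\chi_j\chi_k\le1-\kappa'$.

In the eigenbasis, divide each coefficient of $Q_q$ by $1-\chi_i\chi_j\chi_k$. This produces a uniformly bounded cubic form $Z$ with $Z(Eh)-Z(h)=-Q_q(h)$. Since $h^+=Eh+O(\Delta|h|)$ and $Q_p(h)=Q_q(h)+O(\Delta|h|^3)$,

$$Z(h^+)-Z(h)=-Q_p(h)+O(\Delta|h|^3).\tag{7}$$

**The Lyapunov function.** Define

$$\Psi(\theta)=|p-q|^2+\frac{W(\theta)+Z(h)}{\eta'} .$$

For small $\Delta$ it is comparable to $\Delta^2$. When (5)–(7) are combined, the terms in $H(p)$ cancel:

$$\Psi(\theta^+)-\Psi(\theta)=h^\top(\eta'H(q)-2I)h+O(\Delta^2|h|^2)\le(-\gamma+C\Delta^2)|h|^2 .$$

One step increases $\Delta$ by at most a constant factor, so $\theta^+$ remains in the region where these estimates hold. If initially $\Delta\le c\sqrt\gamma$ with $c$ small, induction shows that $\Psi$ falls by at least $\gamma|h|^2/2$ at every step.

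This gives the distance bound and $\sum_t|h_t|^2<\infty$. Thus $h_t\to0$, and $p_t$ converges by (4). ∎

### A.4 Analysis of Sharpness Flows and Proof of Lemma 4

**Dissipation.** The choice of $\alpha$ in (1) gives $\int s\,D\mathbf a\,\nabla\Phi\,d\mu=0$. Along a flow, the function $\tau'\mapsto\lambda(\mu_{\tau'})-\langle\Sigma_\tau,K(\mu_{\tau'})\rangle$ is locally Lipschitz and is minimized at $\tau'=\tau$. So for almost every $\tau$,

$$\frac{d}{d\tau}\lambda(\mu_\tau)=\Big\langle\Sigma_\tau,\frac d{d\tau}K(\mu_\tau)\Big\rangle=-\int|\nabla\Phi_\tau|^2d\mu_\tau .\tag{8}$$

A flow therefore stays in a compact set $\mathcal C_\Lambda$. On that set $K^{-1}$ and $\alpha$ are bounded.

**Closedness.** Any sequence of sharpness flows whose initial measures converge has a subsequence that converges, locally uniformly in time, to a sharpness flow.

To see this, pass to a weak-* limit of the bounded coefficients $(\Sigma_\tau,\alpha_\tau)$. The neuron maps are locally equi-Lipschitz, so a subsequence converges locally uniformly. The limit solves the limiting equation because the vector field is linear in the coefficients. The constraints in Definition 3 pass to the limit because they are convex in the coefficients and continuous in $\mu$. If the time intervals have converging finite lengths, the endpoints converge as well.

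**Step 1: the potential settles.** Consider a flow as in Lemma 4, with $\lambda(\mu_\tau)\downarrow\bar\lambda$. The pairs $(\mu,\Sigma)$ with $\mu\in\mathcal C_\Lambda$ and $\Sigma$ active form a compact set, on which $\int|\nabla\Phi|^2d\mu$ is continuous. By (8) this quantity is integrable in time.

It follows that multipliers at level $\bar\lambda$ exist. Moreover, for every $\varepsilon>0$, the pair $(\Sigma_\tau,\alpha_\tau)$ is within $\varepsilon$ of the set of these multipliers, except on a set of times of finite measure.

In case (i) of Assumption 2 there is only one such multiplier. In case (ii) there are finitely many. In that case $(\Sigma_\tau,\alpha_\tau)$ is a continuous function of $\mu_\tau$, hence uniformly continuous in $\tau$, and so it converges to one of them.

In both cases we obtain a multiplier $(\Sigma_\infty,\alpha_\infty)$ whose potential satisfies

$$\big\{\tau:\|\Phi_\tau-\Phi_\infty\|_{C^1(\Omega)}>\varepsilon\big\}\text{ has finite measure for every }\varepsilon>0.\tag{9}$$

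**Step 2: $\Phi_\infty\ge0$.** Suppose not. By Sard's theorem there are $\min_\Omega\Phi_\infty<b_1<b_2<0$ and $\kappa''>0$ such that the spherical gradient satisfies $|\nabla_{\mathbb S}\Phi_\infty|\ge\kappa''$ on the band $\{b_1\le\Phi_\infty\le b_2\}$. Call $\tau$ *bad* if it lies in the set (9) with $\varepsilon=\min\{\kappa'',|b_2|/2\}$, and *good* otherwise.

A neuron with direction $\hat w$ obeys

$$\frac{d\hat w}{d\tau}=-\nabla_{\mathbb S}\Phi_\tau(s,\hat w),\qquad\frac d{d\tau}\log|w|^2=-4\Phi_\tau(s,\hat w).$$

Inside the band, $\Phi_\infty(s,\hat w)$ does not increase at good times. At bad times it increases at rate at most some constant $C$. Choose $\tau_0$ so that the bad times after $\tau_0$ have measure less than $(b_2-b_1)/C$.

A neuron in $\{\Phi_\infty<b_1\}$ at time $\tau_0$ then never crosses the band. At every later good time, its value of $\log|w|^2$ grows at rate at least $2|b_2|$. The total loss at bad times is bounded.

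The neuron maps are homeomorphisms, so $\mu_{\tau_0}$ has full support and gives $\{\Phi_\infty<b_1\}$ positive mass. Hence $|\mu_\tau|\to\infty$, which contradicts $\mu_\tau\in\mathcal C_\Lambda$.

**Step 3: duality.** Let $\bar\mu$ be a measure associated with this multiplier. By Euler's identity $\Phi_\infty$ vanishes on $\operatorname{supp}\bar\mu$. Integrating gives $\bar\lambda+\alpha_\infty\cdot y=0$. For every interpolating $\mu$,

$$\lambda(\mu)\ge\langle\Sigma_\infty,K(\mu)\rangle=\int\Phi_\infty\,d\mu-\alpha_\infty\cdot y\ge\bar\lambda .$$

Thus $\bar\lambda=\lambda^*$. ∎

### A.5 Analysis of Phase II and Proof of Lemma 3

**Step 1: the null sets.** For $\eta'>0$, the GD map $G=\mathrm{id}-\eta'\nabla L$ is analytic on the connected set $(\mathbb R^d\setminus\{0\})^m$. We first show that $\det DG$ is not identically zero.

Choose $v_1,\dots,v_n\in\mathbb S$ such that the $\mathbf a(v_i)$ form a basis, and write $y=\sum_ic_i\mathbf a(v_i)$. Use positive neurons $\sqrt{b+c_i}\,v_i$ and negative neurons $\sqrt b\,v_i$, and fill the rest of the network with cancelling pairs. For large $b$ this is a point of $M$ with $K\succ I/\eta'$, so $DG$ is invertible there. Hence $G$ is a local diffeomorphism off a null set, and preimages of null sets are null.

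Now let $p\in M$ have $\eta'\lambda(p)>2$. Let $V$ be the sum of the eigenspaces of the symmetric matrix $DG(p)$ with eigenvalues of modulus greater than $1$. On a small closed ball around $p$, the map $G-DG(p)$ has small Lipschitz constant.

For two orbits in this ball, the condition that their difference has $V$-component at least as large as its $V^\perp$-component is then preserved. Under that condition the $V$-component grows geometrically. So the closed set of points whose orbits stay in the ball meets each translate of $V$ at most once, and is null.

The interiors of countably many such balls cover these points $p$. For fixed $\delta$, the warm-up has countably many possible finite sequences of step sizes. We obtain a null set $N_\delta$ outside which the following holds:

$$\text{if }\eta_t=\eta'\text{ eventually and }\theta_t\to p\in M,\text{ then }\eta'\lambda(p)\le2.\tag{10}$$

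**Step 2: nearby stable points.** Let $\mathcal A\subset M$ be the set of endpoints of sharpness flows from $\bar\theta$ of duration at most $T$. It is compact by closedness.

We claim that there are $\omega,\gamma_0,C_0>0$ with the following property. If $p\in M$ is within $\omega$ of $\mathcal A$, $\eta'\in[\eta_0,\eta]$, $\gamma\le\gamma_0$ and $\eta'\lambda(p)\le2+\gamma$, then

$$\text{some }q\in M\text{ has }|q-p|\le C_0\gamma\text{ and }\eta'\lambda(q)\le2-\gamma.\tag{11}$$

By compactness it suffices to prove this near each $\bar p\in\mathcal A$. If $\lambda(\bar p)<2/\eta$, take $q=p$.

Otherwise, no active $\Sigma$ has $\Pi_{\bar p}\nabla\langle\Sigma,K\rangle=0$. If one did, a flow could rest at $\bar p$ until time $T$, against the hypothesis. These projected gradients form a compact convex set, so some tangent vector $e$ has $\langle\Sigma,DK(\bar p)[e]\rangle<0$ for all active $\Sigma$.

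Limits of active matrices are active. So $\langle\Sigma,DK(p)[\Pi_pe]\rangle\le-c$ for all $p$ near $\bar p$ and all $\Sigma$ active at $p$. As in (8), $\lambda$ decreases at rate at least $c$ along the vector field $\Pi_pe$. Following this field for time $2\gamma/(c\eta_0)$ proves (11).

Shrink $\omega$ so that $M_0=\{p\in M:\operatorname{dist}(p,\mathcal A)\le2\omega\}$ is compact.

**Step 3: the oscillations stay small.** Let $t_0$ be the first settled time. By hypothesis $|\theta_{t_0}-\bar\theta|=O(\delta)$. Write $\theta_t=p_t+h_t$ and define a clock by

$$\tau_{t_0}=0,\qquad\tau_{t+1}-\tau_t=\tfrac12\eta_t|h_t|^2 .$$

Let $t_1\le\infty$ be the first time at which $\tau_t\ge T$ or $\operatorname{dist}(p_t,\mathcal A)>\omega$.

Suppose the step size is raised at a time $t<t_1$ with $\theta_t$ close to $M$. Since $K\succ0$ on $M_0$, being settled implies $|h_t|\le C_1\delta$ and $\eta_t\lambda(p_t)\le2+C_1\delta$. The constant $C_1$ does not depend on how many raises came before.

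Apply (11) with $\gamma=C_1\delta$. The resulting $q$ satisfies $|\theta_t-q|=O(\delta)$, which is below $c\sqrt\gamma$ for small $\delta$. By Lemma 2, the iterates stay within $O(\delta)$ of $q$ until the next raise. Induction over the raises gives

$$|h_t|\le C\delta,\qquad\eta_t\lambda(p_t)\le2+C\delta\qquad(t_0\le t<t_1).\tag{12}$$

**Step 4: the limit is a sharpness flow.** Put $S_t=h_th_t^\top/|h_t|^2$ and $e_t=2-\eta_t\langle S_t,H(p_t)\rangle$. Steps with $h_t=0$ move neither the iterate nor the clock, and we omit them. Summing (5) and using (12),

$$\sum_{t_0\le t<t_1}(\tau_{t+1}-\tau_t)\,e_t=O(\delta).$$

By (12), each of the two nonnegative quantities

$$\eta_0\big(\lambda(p_t)-\langle S_t,H(p_t)\rangle\big),\qquad\big(2-\eta\lambda(p_t)\big)_+$$

is at most $e_t+C\delta$. Both therefore have integral $O(\delta)$ with respect to the clock.

Take any sequence $\delta\to0$. Interpolate $p_t$ linearly and $S_t$ by steps, as functions of the clock. By (4) the paths are equi-Lipschitz. Along a subsequence, $\tau_{t_1}\to\tau^*\le T$, the paths converge uniformly to a path $p(\tau)$, and $S_t$ converges weak-* to some $S(\tau)\succeq0$ of trace one. Then $p(0)=\bar\theta$, and for almost every $\tau\le\tau^*$,

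$$\dot p=-\Pi_p\nabla^3L(p)[S],\qquad\langle S,H(p)\rangle=\lambda(p),\qquad\lambda(p)\ge2/\eta .$$

So $S$ is a mixture of matrices $vv^\top$, where $v$ is a unit top eigenvector of $H$. For such $v$, the vector $u=Jv/\sqrt\lambda$ is a unit top eigenvector of $K$. For every tangent vector $e$,

$$\nabla^3L[v,v,e]=2\sqrt\lambda\;u^\top DJ[e]\,v=u^\top DK[e]\,u .$$

Hence $p(\tau)$ is a sharpness flow, with $\Sigma=JSJ^\top/\lambda$.

**Step 5: conclusion.** The endpoint $p(\tau^*)$ lies in $\mathcal A$ and has sharpness at least $2/\eta$. When $\tau^*=0$, this follows from $\lambda(\bar\theta)>2/\eta$. The hypothesis then forces $\tau^*<T$.

So neither stopping condition is met far along the subsequence. The original sequence was arbitrary. Therefore, for all small $\delta$, we have $t_1=\infty$ and $\lambda(\lim_tp_t)\ge2/\eta-\varepsilon$.

The step size can be raised only finitely often, so it eventually equals some $\eta'$. By Step 3 and Lemma 2, the iterates converge to some $p\in M$. By (10), $\eta'\lambda(p)\le2$. The iterates are therefore eventually settled, which forces $\eta'=\eta$. ∎

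### A.6 Proof of Theorem 1

Run GD with constant step size $\eta_0=R^{-2}$. While the conclusion of Lemma 1 holds, $\lambda(\theta_t)\le\beta^2|\theta_t|^2=O(R)$. So for large $R$, induction shows that the lemma applies at all times with $\varepsilon=1$.

Telescoping gives $\sum_{s\ge t}\eta_0|r_s|=O(|r_t|)$. Hence $\theta_t$ converges to some $\bar\theta\in M$, with $|\theta_t-\bar\theta|=O(|r_t|)$. Also $\lambda(\bar\theta)\ge\kappa R/2>2/\eta$ for large $R$.

The maps that send the initial neurons to those of $\bar\theta$ satisfy $\operatorname{Lip}(U^\pm-\mathrm{id})\le\frac12$. Along any sequence of widths, a subsequence of these maps converges uniformly on $\mathbb S$. The limits obey the same bound, so they are homeomorphisms of $\mathbb R^d$. The measures of $\bar\theta$ then converge to the image of $R\mu_{\rm u}$ under the limit maps, and this image has full support.

Suppose that for infinitely many $m$, some sharpness flow from $\bar\theta$ on $[0,m]$ ends with $\lambda\ge2/\eta$. By (8), closedness and a diagonal argument, we obtain a flow on $[0,\infty)$ that starts from a measure of full support and has $\lambda\ge2/\eta>\lambda^*$ throughout. This contradicts Lemma 4.

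So almost surely, for all large $m$, the hypotheses of Lemma 3 hold with $T=m$. The initialization has a density, so it almost surely avoids $N_\delta$ along any given sequence $\delta\to0$. Lemma 3 and Fatou's lemma complete the proof. ∎

## B Proof of Theorem 2

### B.1 The Sharpness Is Comparable to the Squared Norm

Let $P$ and $P_n$ denote population and sample means, and put $\epsilon_n=\sqrt{d\log n/n}$. For $w\in\mathbb S$ and $t=w\cdot\bar x$,

$$\psi_w(x):=\nabla_w\varphi(w,x)=2\rho\,\sigma(t)\,w+\rho\,\sigma'(t)(\bar x-tw).$$

For unit $e$ we have $|e\cdot\psi_w|\le C(\rho+|w\cdot x|+|e\cdot x|)$, so these functions are uniformly subgaussian. They are also bounded by $C\sqrt d\,\rho$, and are $Cd\rho$-Lipschitz in $(w,e)$.

Apply Bernstein's inequality on an $n^{-2}$-net of $\mathbb S^4$, which has $e^{O(d\log n)}$ points. Extend the bound off the net on the event $P_n\rho^2\le2$. With probability at least $0.99$, for all unit $w,w',e,e'$,

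$$|(P_n-P)(e\cdot\psi_w)|+\big|(P_n-P)\big[(e\cdot\psi_w)(e'\cdot\psi_{w'})\big]\big|\le C\epsilon_n.\tag{13}$$

We work on this event. Since $\varphi(w,\cdot)=\frac12w\cdot\psi_w$, it also controls products of neurons. In particular $|y^\circ|^2\ge\frac12\|f^*\|_{L^2}^2$.

Given $(\rho,t)$, the second term of $\psi_w$ has mean zero and is isotropic on $w^\perp$. As $d\to\infty$, $(\rho,t)$ tends in law to $(1,g)$, with uniformly subgaussian tails. Let $u_0=n^{-1/2}(1,\dots,1)$. By (13), for every unit $u\perp u_0$,

$$u_0^\top K_wu_0=|P_n\psi_w|^2=4(\mathbb E\sigma(g))^2+o(1),$$

$$u^\top K_wu\le\|\operatorname{Cov}_{P_n}\psi_w\|\le\max\{4\operatorname{Var}\sigma(g),\ \mathbb E\sigma'(g)^2\}+o(1).$$

Here $o(1)$ tends to zero, uniformly in $w$, as $d\to\infty$ and $\epsilon_n\to0$.

Also $\|K_w\|=\|P_n\psi_w\psi_w^\top\|\le C$, and $K_w$ has rank at most $d$. Integrating over $\mu$ gives

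$$c|\mu|\le\|K(\mu)\|\le C|\mu|,\qquad\operatorname{tr}K(\mu)\le Cd\,|\mu|.\tag{14}$$

Under (2), the two preceding displays and the Courant–Fischer theorem show that the top eigenvalue of $K(\mu)$ is simple for every $\mu\ne0$.

**Assumption 1.** By (14), $K_w\ne0$. The span of the functions $w\mapsto\sigma(w\cdot\bar x)$ on $\mathbb S$ is rotation invariant. If it were finite-dimensional, it would consist of polynomials, and the analytic function $\sigma$ would be a polynomial. So some $n$ inputs give linearly independent functions. Their Gram determinant is analytic in $(\bar x_1,\dots,\bar x_n)$, and is therefore nonzero almost surely.

**Assumption 2.** For loss (i) it holds almost surely, because $(B,y)$ has a density. For loss (ii), condition on the $\bar x_i$ and divide the $i$-th coordinates of $\mathbf a$ and $y$ by $\rho_i=\rho(x_i)$. The feature map is now fixed, and the same loss is described by $B=\operatorname{diag}(\rho_i^{-2})$ and the labels $y_i/\rho_i$. This pair has a density among diagonal pairs. So case (ii) holds almost surely on the event (13).

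### B.2 Proof of Part (A)

The target $\nu$ fits $y^\circ$ with mass at most $1$. For small $\zeta$, the difference $y-y^\circ$ can be fitted with additional mass at most $1$, and $\frac12I\preceq B\preceq2I$. So (14) gives $\lambda^*\le C$, and Theorem 1 applies for $\eta\le c$.

Its limit $\theta=\theta_\infty$ has $\lambda(\theta)\le2/\eta$. By (14),

$$|\theta|^2\le C/\eta .$$

**Test error.** The function $F(\theta,\cdot)-f^*$ is a signed mixture of unit neurons with total variation at most $C/\eta$. Its sample mean square is $|y-y^\circ|^2\le\zeta^2$. By (13), its population mean square is at most $\zeta^2+C\epsilon_n/\eta^2$.

**KTA.** Since $J\theta=2y$, the Cauchy–Schwarz inequality gives $y^\top Ky=|J^\top y|^2\ge4|y|^4/|\theta|^2$. By (14), $\|K\|_F^2\le\|K\|\operatorname{tr}K\le Cd|\theta|^4$. With $|y|^2\ge v_0/4$, this yields $\mathrm{KTA}\ge c\eta^2/\sqrt d$.

**Cumulative alignment.** Let $\Pi_{>k}$ project onto the eigenvectors of $K$ after the $k$-th. Their eigenvalues are at most $\operatorname{tr}K/k$, so

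$$|\Pi_{>k}y|^2=\tfrac14|\Pi_{>k}J\theta|^2\le\frac{\operatorname{tr}K}{4k}|\theta|^2\le\frac{Cd}{\eta^2k}.$$

The thresholds for $\zeta,R,m,\delta$ used here depend on the sample. Applying Fatou's lemma to the four limits in turn gives deterministic thresholds, at an arbitrarily small cost in probability. ∎

### B.3 Proof of Part (B)

In this section, $O(\cdot)$ may depend on the data but not on $R$, $m$, $t$ or the schedule.

Write $f^*_Q(x)=f^*(Qx)$ for the rotated target, and put $v=\|f^*\|_{L^2}^2$. Let $\mathcal T=\mathbb E_Q[f_Q^*\otimes f_Q^*]$. The map $h\mapsto\rho\,h(\bar x)$ is an isometry from $L^2$ of the sphere into Gaussian $L^2$. By Schur's lemma, $\mathcal T$ is scalar on each harmonic space. The spaces of degree at least $\ell$ have dimension at least $N$, so

$$\operatorname{tr}\mathcal T=v,\qquad\|\mathcal T\|\le v/N.\tag{15}$$

**Test error.** By Lemma 1, $\sum_t\eta_t|r_t|=O(1/R)$ and $|\theta_t-\theta_0|=O(R^{-1/2})$. Since $J$ is Lipschitz, $\theta_t-\theta_0$ is within $O(R^{-3/2})$ of the range of $J(\theta_0)^\top$.

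We also have $|\nabla_\theta F(\theta_0,x)|=O(\rho\sqrt R)$, and $\nabla_\theta F(\cdot,x)$ is $O(\rho)$-Lipschitz. So $F(\theta_t,\cdot)$ is within $O(1/R)$, in $L^2$, of

$$\mathcal V=\operatorname{span}\big\{F(\theta_0,\cdot),\ \ \nabla_\theta F(\theta_0,\cdot)\cdot\nabla_\theta F(\theta_0,x_i)\ \ (i\le n)\big\}.$$

This space has dimension at most $n+1$ and does not depend on $Q$. By (15), the expected squared norm of the projection of $f_Q^*$ onto $\mathcal V$ is at most $(n+1)v/N$. Markov's inequality gives the error bound for large $R$, with failure probability at most $0.01$.

**Alignment.** Let $K_{\rm u}=K(\mu_{\rm u})$. By Lemma 1, $K(\theta_t)/R$ tends to $K_{\rm u}$ as $m\to\infty$ and then $R\to\infty$, uniformly over times and schedules.

Almost surely $K_{\rm u}$ has simple spectrum. Indeed, $K_{\rm u}=\operatorname{diag}(\rho_i)\,\bar K\operatorname{diag}(\rho_i)$, where $\bar K\succ0$ depends only on the $\bar x_i$. The discriminant of $K_{\rm u}$ is a polynomial in the $\rho_i$, and it is nonzero when they are widely separated in scale.

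It therefore suffices to bound the alignments of $K_{\rm u}$ with $y^\circ$. Let $\Gamma=\mathbb E_Q[y^\circ y^{\circ\top}]$. Separating diagonal and off-diagonal entries and using (15),

$$\mathbb E\|\Gamma\|_F^2\le\frac{v^2\,\mathbb E\rho^4}n+\|\mathcal T\|_{\rm HS}^2\le\frac{3v^2}n+\frac{v^2}N\le\frac{4v^2}n .$$

So if $X\succeq0$ depends only on the inputs and has a fixed Frobenius norm, then

$$\mathbb E[y^{\circ\top}Xy^\circ]\le\frac{2v\|X\|_F}{\sqrt n}.$$

Apply this to $X=K_{\rm u}/\|K_{\rm u}\|_F$, and to the projection onto the top $k$ eigenvectors of $K_{\rm u}$, whose Frobenius norm is $\sqrt k$. Since $|y^\circ|^2\ge v/2$, Markov's inequality gives both bounds, each with failure probability at most $0.01$. The thresholds are made deterministic as in Part (A). ∎

### B.4 Examples

**Activations satisfying (2).** The Gaussian Poincaré inequality gives $\operatorname{Var}\sigma(g)\le\mathbb E\sigma'(g)^2$. So it suffices that $(\mathbb E\sigma(g))^2>\mathbb E\sigma'(g)^2$.

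- For the sigmoid, $\mathbb E\sigma(g)=\frac12$ and $|\sigma'|\le\frac14$.
- For softplus, Jensen's inequality gives $\mathbb E\sigma(g)\ge\log2$, and $\mathbb E\sigma'(g)^2=\frac14+\frac14\mathbb E\tanh^2(g/2)\le\frac5{16}<(\log2)^2$.

**Targets satisfying both parts.** Let $\hat\sigma_\ell$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Infinitely many are nonzero, because $\sigma$ is not a polynomial. For such an $\ell\ge1$, take

$$f^*=\frac1{2\ell}\sum_{j=0}^{2\ell-1}(-1)^j\varphi(v_j,\cdot),\qquad v_j=\Big(\cos\frac{\pi j}\ell,\ \sin\frac{\pi j}\ell,\ 0,\dots,0\Big).$$

This target has $|\nu|=1$. It changes sign when the first two coordinates are rotated by $\pi/\ell$, so its angular frequencies in that plane are odd multiples of $\ell$. Hence $f^*/\rho$ is orthogonal on the sphere to all polynomials of degree below $\ell$.

As $d\to\infty$, $\|f^*\|_{L^2}^2$ tends to

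$$\sum_i\hat\sigma_i^2\,\Big|\frac1{2\ell}\sum_j(-1)^jv_j^{\otimes i}\Big|^2\ \ge\ \frac{\hat\sigma_\ell^2}{2\ell}\sum_j(-1)^j\cos^\ell\frac{\pi j}\ell\ =\ 2^{1-\ell}\hat\sigma_\ell^2 .$$

So Assumption 3 holds with $v_0=2^{-\ell}\hat\sigma_\ell^2$ for all large $d$.
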